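\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\numberwithin{equation}{section}
\newcommand{\e}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\cN}{\mathcal N}
\newcommand{\X}{\mathsf X}
\newcommand{\Y}{\mathsf Y}
\newcommand{\V}{\mathsf V}
\newcommand{\Z}{\mathsf Z}
\newcommand{\fr}{\mathfrak r}
\newcommand{\fb}{\mathfrak b}
\newcommand{\fp}{\mathfrak p}

\begin{document}

\title{Asymptotic-preserving neural networks for the Boltzmann--Poisson system
with inflow boundaries: a sharp error bound uniform in the Knudsen number}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we prove that the micro-macro loss of asymptotic-preserving neural networks (APNNs) controls the error for the nonlinear semiconductor Boltzmann--Poisson system in a slab with inflow boundary conditions. The error in $L^p_tL^1_{x,v}$, $p<\infty$, is bounded by a multiple of the square root of the loss, uniformly in the Knudsen number. The data may be large, incompatible and non-Maxwellian, the solution may be discontinuous, and the penalty weights do not depend on the Knudsen number. Examples show that the square root, the space $L^1_{x,v}$ and the restriction $p<\infty$ are optimal. For a prescribed potential of any size, the bound holds for all time and past residuals are forgotten exponentially fast. This extends and corrects a theorem of Liu, Wang, Zhu and Zhu, whose proof concerns the linear periodic problem with a small potential.
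\end{abstract}

\section{Introduction}

Electrons in a semiconductor device enter through its contacts, scatter off the lattice, and move in the field created by their own charge. The kinetic model of this process is the Boltzmann--Poisson system with inflow boundary conditions. As the Knudsen number $\e$ tends to zero it reduces to a drift-diffusion system, with kinetic layers at the contacts \cite{Poupaud,BT,MT,BenAli}.

Physics-informed neural networks \cite{PINN} approximate a solution by minimizing the residual of the equation. For small $\e$ the plain kinetic residual no longer detects the macroscopic dynamics. Asymptotic-preserving neural networks (APNNs) \cite{JMW} therefore use the residuals of the micro-macro system \cite{LM}. Liu, Wang, Zhu and Zhu \cite{LWZZ} developed this method for semiconductors and computed Boltzmann--Poisson solutions with inflow data down to $\e=10^{-8}$. Their convergence theorem \cite[Theorem 2]{LWZZ} concerns the linear equation with a prescribed potential. Its proof assumes a $C^1$ solution, periodic boundary conditions and a potential that is small in $C^2$, and it leaves inflow conditions open. The proof ends with an inequality of the form
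\begin{equation}\label{old}
\|f_\theta(t)-f(t)\|_{H^1}^2\le Ce^{-kt}\,\cR ,
\end{equation}
where $f_\theta$ is the network and $\cR$ its loss. We shall see that \eqref{old} cannot hold for general networks.

Bounds of the error by the loss are known for steady radiative transfer \cite{LWX}, periodic time-dependent radiative transfer \cite{BCW}, the linearized Boltzmann equation \cite{WL}, and the periodic Boltzmann equation near a Maxwellian \cite{ACHY}. Hypocoercivity of the linear semiconductor equation with reflecting walls is proved in \cite{CLW}, and networks for the high-field Boltzmann--Poisson system are designed and tested in \cite{JZ}. To our knowledge, no bound of the error by the loss is available for the Boltzmann--Poisson system.

In this work we prove such a bound for the inflow problem. Our main result, Theorem \ref{thm:BP}, gives
\begin{equation}\label{new}
\|f_\theta-f\|_{L^p(0,T;L^1_{x,v})}+\|\phi_\theta-\phi\|_{L^2(0,T;W^{1,\infty}_x)}\le C\sqrt{\cR},
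\qquad p<\infty,\quad 0<\e\le1,
\end{equation}
for every network whose loss is below a threshold and whose Poisson residual is at most one in $L^3(0,T)$. The threshold and $C$ are independent of $\e$ and of the network. The bias, the Debye length, the doping and the size of the data are arbitrary, and no regularity of the solution is assumed. For a prescribed potential, Theorem \ref{thm:lin} replaces \eqref{old} by an estimate valid for all time, with inflow conditions and without smallness.

The main obstacle is the term $\e^{-1}\partial_x(\phi_\theta-\phi)\,\partial_vf$ in the error equation. Solutions of inflow problems can be discontinuous, so $\partial_vf$ is only a measure. Energy estimates cannot handle a measure, and $L^1$ estimates cannot handle the factor $\e^{-1}$. We prove that $\partial_vf$ is the sum of a uniformly bounded function and a measure of mass $O(\e)$, and we apply one type of estimate to each part.

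Several tools come from earlier work. Solutions of bounded variation for collisionless boundary problems appear in \cite{Guo95,FGS}. Bostan \cite{Bostan} proved uniqueness for the Vlasov--Poisson system in a slab, using a bound on the change of velocity along characteristics. Uniform bounds for the Boltzmann--Poisson system through corrected Hilbert expansions are due to Ben Abdallah and Tayeb \cite{BT}, and Ben Ali and Tayeb \cite{BenAli} treat general inflow profiles for the relaxation operator. Our Proposition \ref{prop:bound} is a variant of these bounds and also uses Guo's $L^2$--$L^\infty$ method \cite{Guo10}. We use the relative entropy identity of \cite{MMP}, and we exchange space and velocity derivatives as in the mixture lemma of Liu and Yu \cite{LY}.

Section \ref{sec:model} introduces the models and Section \ref{sec:NN} the loss. Section \ref{sec:analysis} contains the theorems and their proofs. Section \ref{sec:ex} shows that \eqref{new} is sharp, and Section \ref{sec:end} concludes. Two auxiliary lemmas are proved in the Appendix.

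\section{The models and the micro-macro decomposition}\label{sec:model}

\noindent\textbf{The semiconductor Boltzmann equation.}
Let $x\in\D=(0,1)$, $v\in\R$ and $0<\e\le1$. Write $M(v)=\pi^{-1/2}e^{-v^2}$, $\nu(v)=1+|v|$, $\langle f\rangle=\int f\,dv$ and $\rho=\langle f\rangle$. The collision operator is $Q=K-\lambda$, where
\[
Kf(v)=M(v)\int\sigma(v,v')f(v')\,dv',\qquad \lambda(v)=\int\sigma(v,v')M(v')\,dv'.
\]
With $E=\partial_x\phi$ and $\gamma_-=\{x=0,v>0\}\cup\{x=1,v<0\}$, the equation is
\begin{equation}\label{B}
\cL_Ef:=\partial_tf+\frac1\e\big(v\partial_xf+E\partial_vf\big)-\frac1{\e^2}Qf=0,
\qquad f|_{t=0}=f_{\rm IC},\quad f|_{\gamma_-}=f_{\rm BC}.
\end{equation}
A \emph{field} is a Lipschitz function $E$ on $[0,T]\times\overline\D$, continued to $x\in\R$ by its boundary values.

\medskip
\noindent\textbf{The Boltzmann--Poisson system.}
Here \eqref{B} is coupled to
\begin{equation}\label{P}
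\beta\,\partial_{xx}\phi=\rho-c(x),\qquad\phi(t,0)=0,\quad\phi(t,1)=V .
\end{equation}
A \emph{solution} is a pair $(f,\phi)$ such that $E$ is a field, $f/M$ is bounded, \eqref{B} holds along characteristics and \eqref{P} holds. We assume the following.
\begin{itemize}
\item[(A1)] $\sigma$ is symmetric, $0<\sigma_0\le\sigma\le\sigma_1$ and $|\partial_v\sigma|\le\sigma_1$.
\item[(A2)] $\beta>0$, $V\in\R$ and $c\in L^\infty(\D)$.
\item[(A3)] $0\le f_{\rm IC}\le C_0M$ and $|\nabla_{x,v}f_{\rm IC}|\le C_0M^{3/4}$. The inflow $f_{\rm BC}$ is the trace of a function $f_*(t,x,v)$, $t\ge0$, such that $0\le f_*\le C_0M$ and all first and second derivatives of $f_*$ are bounded by $C_0M^{3/4}$.
\end{itemize}
The constant $C_0$ is arbitrary, and $f_{\rm IC}$ need not match $f_{\rm BC}$.

\subsection{The micro-macro decomposition}

Let $\Pi f=\langle f\rangle M$. If $f=\rho M+\e g$ with $\langle g\rangle=0$, direct substitution gives
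\begin{equation}\label{MM}
\cL_Ef=r_1M+\e^{-1}r_2,\qquad\langle r_2\rangle=0,
\end{equation}
where
\begin{align*}
r_1&=\partial_t\rho+\partial_x\langle vg\rangle,\\
r_2&=\e^2\partial_tg+\e(I-\Pi)(v\partial_xg+E\partial_vg)+(\partial_x\rho-2E\rho)\,vM-Qg .
\end{align*}
The equations $r_1=r_2=0$ form the micro-macro system of \cite{LWZZ}. The additional term $E\langle\partial_vg\rangle$ written there vanishes.

\section{The APNN framework}\label{sec:NN}

\noindent\textbf{Solution representation.}
Let $\rho_\theta(t,x)$, $\psi_\theta(t,x,v)$ and $\phi_\theta(t,x)$ be networks with activation $\tanh$, and put
\[
g_\theta=(I-\Pi)(\psi_\theta M),\qquad f_\theta=\rho_\theta M+\e g_\theta,\qquad E_\theta=\partial_x\phi_\theta .
\]
The error bounds do not use the architecture. They hold for all \emph{trial functions}, by which we mean $\rho_\theta,\psi_\theta\in C^1$ and $\phi_\theta\in C^2$, with $\psi_\theta$ and $\nabla\psi_\theta$ of polynomial growth in $v$.

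\medskip
\noindent\textbf{APNN loss.}
Let $\|\cdot\|_1$ be the norm of $L^1(\D\times\R)$ and $\|\cdot\|_\infty$ that of $L^\infty(\D)$. For a weight $W(v)$ let $\|F\|_W^2=\iint F^2W^{-1}dx\,dv$. With $r_1,r_2$ computed from $(\rho_\theta,g_\theta,E_\theta)$, define $\fr,\fb,\fp\ge0$ by
\begin{gather*}
\fr(t)^2=\|r_1\|_{L^2(\D)}^2+\|r_2\|_M^2,\qquad
\fb(t)^2=\int_{\gamma_-}|f_\theta-f_{\rm BC}|^2\frac{dv}M,\\
\fp(t)^2=\|\beta\partial_{xx}\phi_\theta-\rho_\theta+c\|_{L^2(\D)}^2+|\phi_\theta(t,0)|^2+|\phi_\theta(t,1)-V|^2 .
\end{gather*}
The loss is
\begin{equation}\label{loss}
\cR=\int_0^T\big(\fr^2+\fb^2+\fp^2\big)\,dt+\|f_\theta(0)-f_{\rm IC}\|_M^2 .
\end{equation}
For a prescribed potential we take $\phi_\theta=\phi$ and omit $\fp$. Then \eqref{loss} is the loss of \cite{LWZZ} with penalty parameters of order one, except for the weight $M^{-1}$. On the bounded velocity sets used in their analysis, this weight gives an equivalent norm.

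\section{Analysis results}\label{sec:analysis}

Constants $C$ may depend on $\sigma$, on $T$, on the bounds in (A2) and (A3), and on the parameters named in each statement. They do not depend on $\e$ unless written $C_\e$.

\subsection{Preliminaries}

We use the classical theory \cite{Bardos,BP} of the linear problem
\begin{equation}\label{lin}
\cL_Ez=S,\qquad z|_{t=0}=z_0,\qquad z|_{\gamma_-}=b
\end{equation}
with a given field. For integrable data it has a unique solution along characteristics, $z\in C([0,T];L^1)$, obtained by Picard iteration in $K$. Nonnegative data give a nonnegative solution, Green's formula holds, and weak solutions with $z/M$ bounded are unique. In particular,
\begin{equation}\label{L1}
\|z(t)\|_1\le\|z_0\|_1+\int_0^t\|S\|_1\,ds+\frac1\e\int_0^t\!\int_{\gamma_-}|v||b|\,dv\,ds .
\end{equation}

For the characteristic through $(x,v)$ at time $t$, let $(\X_s,\V_s)$ be its state at time $t-\e^2s$. Put $y=x/\e$ and $\Y_s=\X_s/\e$, so that $\dot\Y=-\V$ and $\dot\V=-\e E$. The map $\Z_s:(y,v)\mapsto(\Y_s,\V_s)$ is bi-Lipschitz and preserves area. If $\e^2|\partial_xE|\le\omega^2$, every difference quotient $\xi$ of $\Y$ in $(y,v)$ satisfies $|\ddot\xi|\le\omega^2|\xi|$. Comparison with $\cosh\omega s$ and $\omega^{-1}\sinh\omega s$ gives
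\begin{equation}\label{flow}
|\partial_y\Y_s-1|+|s^{-1}\partial_v\Y_s+1|\le\omega^2s^2e^{\omega s},
\qquad|\nabla\Z_s^{\pm1}|\le C(1+\omega+s)e^{\omega s}.
\end{equation}

\begin{lemma}\label{lem:gauss}
Let $|E|\le A$. While a characteristic stays in $\overline\D$, the value of $\V^2$ changes by at most $2A$. The solution of \eqref{B} satisfies, with $\rho$ extended by zero,
\begin{equation}\label{duh}
0\le f(t,x,v)\le C_AM(v)\Big(1+\int_0^{t/\e^2}e^{-\sigma_0s}\rho(t-\e^2s,\X_s)\,ds\Big).
\end{equation}
Moreover, $B(t):=1+\sup_{t'\le t}\|\rho(t')\|_\infty$ is finite and $B(t+\e^2)\le C_AB(t)$.
\end{lemma}

\begin{proof}
We have $\frac d{ds}\V^2=2E\dot\X$. If $\V$ does not vanish between two times, then $\X$ is monotone there, and $\V^2$ changes by at most $2A$. If it does vanish, the same argument, run up to the nearest zero, shows that both values lie in $[0,2A]$. Thus $M(\V_s)\le e^{2A}M(v)$ until the characteristic leaves the slab, and Duhamel's formula gives \eqref{duh}. For $t\le t'\le t+\e^2$ it follows that
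\[
\|\rho(t')\|_\infty\le C_A\Big(B(t)+\e^{-2}\int_t^{t'}\|\rho\|_\infty\,ds\Big).
\]
Gr\"onwall's inequality, applied first to the bounded increasing Picard iterates, gives the last claim.
\end{proof}

Since we will apply the linear estimates to the field of the network, their constants must not involve derivatives of $E$. They will depend only on a bound
\begin{equation}\label{Lam}
\|E\|_{L^3(0,T;L^\infty(\D))}\le\Lambda .
\end{equation}
To achieve this we add a small exponential tail to the Maxwellian weight.

\begin{lemma}\label{lem:energy}
Assume \eqref{Lam} and let $W=M+\e^2e^{-|v|}$. If $S=S_1+\e^{-1}S_2$ with $\langle S_2\rangle=0$, then the solution of \eqref{lin} satisfies
\[
\|z(t)\|_W^2\le C\Big(\|z_0\|_M^2+\int_0^t\big(\|S_1\|_M^2+\|S_2\|_M^2\big)ds+\frac1\e\int_0^t\!\int_{\gamma_-}|v|\frac{b^2}M\,dv\,ds\Big).
\]
Also $\|z\|_1+\|\langle\nu|z|\rangle\|_{L^2(\D)}\le C\|z\|_W$.
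\end{lemma}

\begin{proof}
The last assertion is the Cauchy--Schwarz inequality. For $|v|\ge\e^{-1/3}$ we have $|M'|\le C|v|^{-6}e^{-|v|}\le CW$. Hence
\begin{equation}\label{Wp}
|W'|\le C\min(\nu,\e^{-1/3})\,W .
\end{equation}
In particular, for fixed $\e$ both the transport flow and $K$ are bounded for $\|\cdot\|_W$, which justifies the following computation. With $u=z/W$,
\[
\cL_E(Wu^2)=2uS-u^2\cL_EW-\frac{M(v)}{\e^2}\int\sigma(v,v')W(v')\big(u(v')-u(v)\big)^2dv' .
\]
Put $\bar u=\langle Mu\rangle$, $H^2=\langle Wu^2\rangle$ and $P^2=\langle W(u-\bar u)^2\rangle$, so that $|\bar u|\le H$ and $P\le CH$. We integrate in $v$. By Jensen's inequality the last term contributes at most $-\sigma_0\e^{-2}P^2$. Next,
\[
-\cL_EW=-\e^{-1}EW'+Q(e^{-|v|})\le-\e^{-1}EW'+CW,
\]
and $\langle W'\rangle=0$ together with \eqref{Wp} gives
\[
|\langle W'u^2\rangle|=\big|\langle W'(u-\bar u)^2\rangle+2\bar u\langle W'(u-\bar u)\rangle\big|\le C\e^{-1/3}P^2+CHP .
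\]
By Young's inequality,
\[
\e^{-1}|E|\,|\langle W'u^2\rangle|\le\tfrac12\sigma_0\e^{-2}P^2+C(1+|E|^3)H^2 .
\]
Finally, $\langle uS_2\rangle=\langle(u-\bar u)S_2\rangle$ and $W\ge M$, so
\[
2\langle uS\rangle\le\tfrac12\sigma_0\e^{-2}P^2+H^2+C\langle(S_1^2+S_2^2)/M\rangle .
\]
Integrate in $x$, drop the outgoing flux, and apply Gr\"onwall's inequality.
\end{proof}

The factor $\e^{-1}$ in front of the inflow term is too large for the loss \eqref{loss}. We remove it in $L^1$ by a barrier argument. Let
\[
K^*\chi(v)=\int\sigma(v,v')M(v')\chi(v')\,dv',\qquad Q^*=K^*-\lambda,\qquad
\cA=\e^{-1}(v\partial_x+E\partial_v)+\e^{-2}Q^*,
\]
and note that $Q(M\chi)=MQ^*\chi$. If $z\ge0$ solves \eqref{lin} with $S=0$ and $\chi(x,v)\ge0$, Green's formula gives
\begin{equation}\label{green}
\frac d{dt}\iint\chi z\le\iint z\,\cA\chi+\frac1\e\int_{\gamma_-}|v|\chi b\,dv .
\end{equation}
We use this for locally Lipschitz $\chi$ with $\chi$ and $\nabla\chi$ of polynomial growth. It is justified when the data are bounded by a multiple of $M$, and the resulting estimates extend to general data by monotone convergence.

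\begin{lemma}\label{lem:corr}
There are functions $\eta,\eta_2$ of $v$ and a constant $c_0>0$ such that
\[
Q^*\eta=-v,\quad\langle\eta M\rangle=0,\quad D:=\langle v\eta M\rangle>0,\quad|\eta|+|\eta'|\le C\nu,\quad|\eta_2|+|\eta_2'|\le C,
\]
and, for every concave $d\in C^3(\overline\D)$, the function $\hat d=d+\e d'\eta+\e^2d''\eta_2$ satisfies
\begin{equation}\label{hat}
\cA\hat d\le-c_0|d''|\nu^2+C\nu\big(\e|d'''|+|E|(|d'|+\e|d''|)\big).
\end{equation}
\end{lemma}

\begin{proof}
By (A1), $-Q^*$ is bounded and symmetric on $L^2(M\,dv)$ and coercive on the functions of mean zero. This gives $\eta$ and $D>0$. The bounds on $\eta$ follow from $\eta=(v+K^*\eta)/\lambda$, which also shows that $v\eta\ge v^2/\sigma_1-C|v|$. For small $c_0$, the function $q=v\eta-c_0\nu^2$ therefore has positive mean and tends to $+\infty$ as $|v|\to\infty$. Choose $n$ so that the bounded Lipschitz function $q_n=\min(q,n)$ has positive mean, and solve $Q^*\eta_2=\langle q_nM\rangle-q_n$. Then $\eta_2$ is bounded and Lipschitz, and $v\eta+Q^*\eta_2\ge c_0\nu^2$. Now \eqref{hat} follows from
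\[
\cA\hat d=d''(v\eta+Q^*\eta_2)+\e d'''v\eta_2+E(d'\eta'+\e d''\eta_2').\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:inflow}
Assume \eqref{Lam} and let $\frac12<\alpha\le\frac23$. Let $z$ solve \eqref{lin} with $S=0$ and $z_0=0$, and put $\fb(t)^2=\int_{\gamma_-}b^2M^{-1}dv$. Then
\[
\|z(t)\|_1\le C\int_0^t(t-s)^{-\alpha}\,\fb(s)\,ds,\qquad\|x(1-x)z(t)\|_1\le C\int_0^t\fb(s)\,ds .
\]
\end{lemma}

\begin{proof}
By linearity and the reflection $(x,v)\mapsto(1-x,-v)$, which preserves (A1), we may assume that $b\ge0$ and that $b$ vanishes at $x=1$. Let $N\ge1$ be a constant fixed below. If $N\e>1$, both bounds follow from \eqref{L1}. Otherwise put $a=\alpha^{-1}-1\in[\frac12,1)$ and
\[
\delta=x+N\e\in[\e,2],\qquad d=4\delta-\delta^{2-a}+(\e\delta)^{1/2}.
\]
Then $2\delta\le d\le5\delta$, $|d'|\le5$, and
\[
-d''=(2-a)(1-a)\delta^{-a}+\tfrac14\e^{1/2}\delta^{-3/2},\qquad\e|d''|\le1,\qquad\e|d'''|\le2N^{-1}|d''| .
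\]
Until $N$ is fixed, the constants are independent of it. We have $|\hat d-d|\le C_1\e\nu$. Since $\hat d$ may be negative for large $|v|$, we correct it by setting
\[
\chi=\hat d+C_1(C_1+m)^2\,\Psi,\qquad\Psi=\frac{(\e\nu)^3}{(\delta+m\e\nu)^2},\qquad m=\frac2{\sigma_0}.
\]
If $C_1\e\nu\le\delta$, then $\hat d\ge\delta$. If not, the added term is at least $C_1\e\nu$. Hence
\begin{equation}\label{chi}
\delta\le\chi\le C(\delta+\e\nu).
\end{equation}
The function $\Psi$ satisfies
\[
\e|v\partial_x\Psi|\le\sigma_0\Psi\le\lambda\Psi,\qquad|\partial_v\Psi|\le C\e,\qquad
\e^{-2}K^*\Psi\le C\e\delta^{-2}\le CN^{-1/2}|d''| .
\]
Thus $\cA\Psi\le CN^{-1/2}|d''|+C|E|$. Fix $N$ large. By \eqref{hat} and Young's inequality applied to $|E|\nu=(\delta^{-1/3}\nu)(\delta^{1/3}|E|)$,
\[
\cA\chi\le-\tfrac12c_0|d''|\nu^2+C|E|\nu\le-C^{-1}\delta^{-a}+C|E|^3\chi .
\]
At $x=0$, \eqref{chi} gives $\chi\le C\e\nu$, so the boundary term in \eqref{green} is at most $C\fb$. Gr\"onwall's inequality yields
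\[
\sup_{s\le t}\|\delta z(s)\|_1+\int_0^t\|\delta^{-a}z\|_1\,ds\le C\int_0^t\fb\,ds .
\]
This contains the second bound. By H\"older's inequality $\|z\|_1^{1+a}\le\|\delta z\|_1^a\|\delta^{-a}z\|_1$, so also
\begin{equation}\label{1a}
\|z\|_{L^{1+a}(0,t;L^1)}\le C\int_0^t\fb\,ds .
\end{equation}
Split $b$ over the time intervals $[t-2h,t-h]$, $h=2^{-n}t$, $n\ge1$, and let $z_h$ be the corresponding solutions. The mass of $z_h$ does not increase on $[t-h,t]$. So \eqref{1a} gives $h^\alpha\|z_h(t)\|_1\le C\int_{t-2h}^{t-h}\fb\,ds$. Summing over $h$ proves the first bound.
\end{proof}

The next lemma is needed only for Theorem \ref{thm:lin}, and is proved in the Appendix.

\begin{lemma}\label{lem:decay}
Let $|E|\le A$, $S=0$ and $b=0$. Then $\|z(t)\|_1\le Ce^{-2kt}\|z_0\|_1$, where $C$ and $k>0$ depend only on $A$ and $\sigma$.
\end{lemma}

\subsection{Uniform bounds and regularity of the exact solution}

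\begin{proposition}\label{prop:bound}
For each $T$, the system \eqref{B}--\eqref{P} has a solution on $[0,T]$ with
\[
0\le f\le CM,\qquad|E|+|\partial_xE|\le C .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: fixed $\e$.} Given a field, solve \eqref{B}, and let $\hat E$ be the field that \eqref{P} assigns to the result. By \eqref{P} and conservation of mass,
\begin{equation}\label{Eid}
\beta\partial_x\hat E=\rho-c,\qquad\int_0^1\hat E\,dx=V,\qquad
\e\beta\partial_t\hat E=\int_0^1\langle vf\rangle\,dx-\langle vf\rangle .
\end{equation}
By \eqref{L1}, $|\hat E|\le A_\e:=C/\e$ whatever the given field is. If the given field is bounded by $A_\e$, Lemma \ref{lem:gauss} gives $f\le C_\e M$, so $\hat E$ has a Lipschitz constant $L_\e$ independent of the given field. Thus $E\mapsto\hat E$ preserves the compact convex set of $L_\e$-Lipschitz functions bounded by $A_\e$. The map is continuous: if $E_n\to E$ uniformly, the solutions converge weakly by uniqueness of weak solutions, and the $\hat E_n$ then converge uniformly by equicontinuity. Schauder's theorem gives a solution. These bounds are uniform for $\e$ away from zero, so it remains to treat small $\e$.

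\emph{Step 2: the field.} Put
\[
\kappa=2D\|c\|_\infty/\beta,\qquad A=|V|+(C_0e^{\kappa T}+\|c\|_\infty+2)/\beta .
\]
At $t=0$ we have $|E|<A$. Suppose that $|E|\le A$ on $[0,T_*]$, and work on that interval. Lemma \ref{lem:energy} gives $\|f\|_W\le C\e^{-1/2}$. By \eqref{Eid},
\begin{equation}\label{crude}
\|\partial_xE\|_{L^2(\D)}+\e\|\partial_tE\|_{L^2(\D)}\le C\e^{-1/2}.
\end{equation}
Let $\bar f=C_0e^{\kappa t}(1+2\e E\eta)M$. The terms of order $\e^{-1}$ in $\cL_E\bar f$ cancel, and
\begin{gather*}
\cL_E\bar f=C_0e^{\kappa t}(\kappa+2D\partial_xE)M+J,\\
J=2C_0e^{\kappa t}\big[\e(\kappa E+\partial_tE)\eta M+\partial_xE\,(v\eta-D)M+E^2(\eta M)'\big].
\end{gather*}
The first term is nonnegative because $\beta\partial_xE\ge-\|c\|_\infty$. Also $\langle J\rangle=0$, and $\|J\|_M\le C\e^{-1/2}$ by \eqref{crude}. Let $z$ solve $\cL_Ez=-J$ with initial and inflow data $-2C_0e^{\kappa t}\e E\eta M$. By positivity, $f\le\bar f+z$. Lemma \ref{lem:energy} with $S_2=-\e J$ gives $\|z\|_W^2\le C\e$. Hence, with $\varrho=\langle|z|\rangle$,
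\begin{equation}\label{almost}
\rho\le C_0e^{\kappa T}+\varrho,\qquad\|\varrho(t)\|_{L^2(\D)}\le C\e^{1/2}.
\end{equation}
For small $\e$, \eqref{Eid} now gives $|E|\le A-1/\beta$ on $[0,T_*]$. By continuity we may take $T_*=T$.

\emph{Step 3: the density.} Integrate \eqref{duh} in $v$. Fix $\vartheta>0$ so small that the values $s\notin[\vartheta,1/\vartheta]$ contribute at most $B(t)/2$. Since $|\partial_xE|\le CB(t)$ up to time $t$, there is $c_1>0$ such that, if $\e^2B(t)\le c_1$, then \eqref{flow} gives $-\partial_v\X_s\ge\e s/2$ for $s\le1/\vartheta$. For $s\in[\vartheta,1/\vartheta]$, the change of variables $v\mapsto\X_s$ and \eqref{almost} then give
\[
\int M(v)\rho(t-\e^2s,\X_s)\,dv\le C+C(\e\vartheta)^{-1/2}\|\varrho(t-\e^2s)\|_{L^2(\D)}\le C .
\]
So there is a constant $B_0\ge B(0)$ such that $\e^2B(t)\le c_1$ implies $B(t)\le B_0$. If $\e^2C_AB_0\le c_1$, the last assertion of Lemma \ref{lem:gauss} and induction over time steps of length $\e^2$ give $B(T)\le B_0$. The proposition follows from \eqref{duh} and \eqref{Eid}.
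\end{proof}

The following proposition is the central estimate. It says that the irregular part of $\partial_vf$ has mass $O(\e)$.

\begin{proposition}\label{prop:BV}
For the solution of Proposition \ref{prop:bound} and each $t\le T$, the derivative $\partial_vf(t)$ is a measure on $\D\times\R$, and
\[
|\partial_vf(t)|\le CM^{2/3}\,dx\,dv+\mu_t,\qquad\mu_t\ge0,\quad\mu_t(\D\times\R)\le C\e .
\]
\end{proposition}

\begin{proof}
We work in the variables $(y,v)$, write $\nabla=(\partial_y,\partial_v)$, and extend the data and the solution by zero outside $0<y<1/\e$. Put $w=M^{2/3}$. By Proposition \ref{prop:bound}, \eqref{flow} holds with $\omega=C\e$.

\emph{Step 1: a norm on measures.} Call a Borel function $\varphi$ on $\R^2$ admissible if $0\le\varphi\le1$ and $\iint\varphi w\,dy\,dv\le1$. For a Radon measure $\mu$ let
\[
\|\mu\|_*=\sup\Big\{\int\varphi\,d|\mu|:\ \varphi\text{ admissible}\Big\}.
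\]
By approximation, this is also the supremum of $\int\Phi\cdot d\mu$ over $\Phi\in C_c^\infty$ with $|\Phi|$ admissible. So it obeys Minkowski's integral inequality and is lower semicontinuous under convergence of distributions. Since $K^*\varphi/C$ is admissible whenever $\varphi$ is, we have $\|K\mu\|_*\le C\|\mu\|_*$.

If $|\mu|\le aw\,dy\,dv+\mu'$ with $\mu'\ge0$, then $\|\mu\|_*\le a+\mu'(\R^2)$. Conversely, if $\|\mu\|_*\le a$, then $(|\mu|-aw\,dy\,dv)_+$ has mass at most $a$. Indeed, let $P$ be the set where the density of $|\mu|$ exceeds $aw$, together with a null set carrying the singular part. If $\iint_Pw>1$, a subset of $P$ on which $w$ has integral one contradicts $\|\mu\|_*\le a$. So $1_P$ is admissible and $|\mu|(P)\le a$. As $dx=\e\,dy$, it therefore suffices to prove that $\|\nabla f(t)\|_*\le C$.

\emph{Step 2: characteristics that stay in the slab.} Fix $t$. For $s\le t/\e^2$ let
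\[
\Sigma_s=\{(y,v):\ 0<\Y_r<1/\e\ \text{ for all }r\in[0,s]\}.
\]
By Lemma \ref{lem:gauss}, $w(\V_r)$ and $w(v)$ are comparable on $\overline{\Sigma_s}$, uniformly for $r\le s$. We claim that
\begin{equation}\label{per}
\int w\,d|\nabla1_{\Sigma_s}|\le\int_{\partial\Sigma_s}w\,d\mathcal H^1\le C(1+s)^2e^{\omega s}.
\end{equation}
The first inequality holds for any open set whose boundary has locally finite length \cite[Proposition 3.62]{AFP}. By \eqref{flow} there is $s_0\in(0,1]$, independent of $\e$, such that $\partial_y\Y_r\ge\frac12$ and $|\partial_v\Y_r|\le\frac32$ for $r\le s_0$. The level sets of $\Y_r$ are then $3$-Lipschitz graphs over the $v$-axis. Taking a maximum and a minimum over $r$, we find for $s\le s_0$ that
\[
\Sigma_s=\{h^-(v)<y<h^+(v)\}
\]
with $3$-Lipschitz functions $h^\pm$. This gives \eqref{per} for $s\le s_0$. In general, $\Sigma_s$ is the intersection of at most $1+s/s_0$ sets $\Z_{js_0}^{-1}(\Sigma^{(j)})$, where each $\Sigma^{(j)}$ has the form just described. Its boundary lies in the union of the curves $\Z_{js_0}^{-1}(\partial\Sigma^{(j)})$. The comparability of the weights and the Lipschitz bound in \eqref{flow} prove \eqref{per}.

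\emph{Step 3: one free flight.} Let $\kappa\ge1$ be a new parameter and $\ell=\sigma_0+\kappa\e^2$. Since $\ell\ge2\e\sqrt{\sigma_0\kappa}$, we have $\omega\le\ell/2$ once $\kappa$ is large. Until $\kappa$ is fixed, the constants are independent of it. Define
\[
U_sF=e^{-\Theta_s}1_{\Sigma_s}\,F\circ\Z_s,\qquad\Theta_s=\int_0^s\big(\lambda(\V_r)+\kappa\e^2\big)dr\ge\ell s,
\]
and
\[
[F]=\|\partial_yF\|_*,\qquad\cN(F)=\operatorname*{ess\,sup}\frac{|F|+|\partial_vF|}w .
\]
We claim that
\begin{align}
\|\nabla U_sF\|_*&\le C(1+s)^2e^{-\ell s/2}\big([F]+\cN(F)\big),\label{Ua}\\
[KU_sF]&\le Ce^{-\ell s/2}\big(\e^2s^2[F]+s^{-1}(1+s)^3\cN(F)\big).\label{Ub}
\end{align}
Mollification in $y$ increases neither $[F]$ nor $\cN(F)$, so we may assume that $F$ is Lipschitz. Then
\begin{gather*}
\nabla U_sF=e^{-\Theta_s}1_{\Sigma_s}(\partial_yF\circ\Z_s)\nabla\Y_s+J_s,\\
J_s=e^{-\Theta_s}\Big(1_{\Sigma_s}\big[(\partial_vF\circ\Z_s)\nabla\V_s-(F\circ\Z_s)\nabla\Theta_s\big]+(F\circ\Z_s)\nabla1_{\Sigma_s}\Big).
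\end{gather*}
By \eqref{flow}, \eqref{per} and the comparability of the weights,
\[
\|J_s\|_*\le C(1+s)^2e^{-\ell s/2}\cN(F).
\]
If $\varphi$ is admissible, so is $C^{-1}(1_{\Sigma_s}\varphi)\circ\Z_s^{-1}$, because $\Z_s$ preserves area. Thus $\|1_{\Sigma_s}\partial_yF\circ\Z_s\|_*\le C[F]$, and \eqref{Ua} follows. For \eqref{Ub}, write
\[
\partial_yKU_sF=K(\partial_y+s^{-1}\partial_v)U_sF-s^{-1}K\partial_vU_sF .
\]
In the first term we use the formula for $\nabla U_sF$ and the bound $|(\partial_y+s^{-1}\partial_v)\Y_s|\le C\e^2s^2e^{\omega s}$ from \eqref{flow}. In the second we move the derivative onto $\sigma$, which gives $|K\partial_vU_sF|\le Ce^{-\ell s}\cN(F)w$. This proves \eqref{Ub}.

\emph{Step 4: iteration.} Let $0=f_0\le f_1\le\dots\le f$ be the Picard iterates for \eqref{B} with the exact field. Put $F_n=e^{-\kappa t}(f_n-f_*)$ and $S_*=-e^{-\kappa t}\e^2\cL_Ef_*$. Since $F_{n+1}$ has zero inflow,
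\[
F_{n+1}(t)=U_{t/\e^2}\big(f_{\rm IC}-f_*(0)\big)+\int_0^{t/\e^2}U_s\big[(KF_n+S_*)(t-\e^2s)\big]ds .
\]
By (A3) and Proposition \ref{prop:bound}, both $[\,\cdot\,]$ and $\cN$ are bounded by $C$ on $f_{\rm IC}-f_*(0)$, $S_*$ and $KF_0$. Here the jumps at the two walls contribute bounded mass. Since $0\le f_n\le CM$, we also have $\cN(KF_n)\le C$ for all $n$.

Let $a_n=\sup_{t\le T}[KF_n(t)]$ and $0<\vartheta<1$. Use \eqref{Ua} for the initial term and for $s<\vartheta$, and \eqref{Ub} for $s>\vartheta$. This gives
\[
a_{n+1}\le C(\vartheta+\e^2\ell^{-3})a_n+C\vartheta^{-1},\qquad\e^2\ell^{-3}\le\sigma_0^{-2}\kappa^{-1}.
\]
Fix $\vartheta$ small and $\kappa$ large, independently of $\e$, so that the coefficient of $a_n$ is at most $\frac12$. Then $\sup_na_n\le C$, and \eqref{Ua} gives $\|\nabla F_n(t)\|_*\le C$. Letting $n\to\infty$, we obtain $\|\nabla f(t)\|_*\le Ce^{\kappa T}$.
\end{proof}

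We construct the solution on $[0,T+1]$, so that it can be mollified on $[0,T]$. The following lemma is proved in the Appendix.

\begin{lemma}\label{lem:smooth}
For fixed $\e$ there are smooth functions $f^h$, with $|f^h|\le CM^{3/4}$ and $|\nabla_{t,x,v}f^h|\le Ch^{-1}M^{3/4}$, such that the following hold.
\begin{itemize}
\item[(i)] As $h\to0$, $f^h-f$ and $\cL_Ef^h$ tend to zero in $L^2(M^{-1}dt\,dx\,dv)$. The initial and inflow traces of $f^h-f$ tend to zero in $L^2$ with weight $M^{-1}$.
\item[(ii)] $\partial_vf^h=G^h+H^h$, where $\langle G^h\rangle=0$, $\|G^h(t)\|_M\le C$ and $\|H^h(t)\|_1\le C\e$, with $C$ independent of $h$, $t$ and $\e$.
\end{itemize}
\end{lemma}

\subsection{Convergence of the loss function}

We first show that small losses can be attained, although the solution need not be continuous. We use two results of Hornik \cite[Theorems 3 and 4]{Hornik} on $\tanh$ networks with one hidden layer. They are dense in $C^m$ on compact sets, for every $m$. For a finite measure $\mu$, they also approximate in $H^1(\mu)$ every $C^1$ function of finite $H^1(\mu)$ norm.

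\begin{theorem}\label{thm:loss}
Assume (A1)--(A3). For each $\e\in(0,1]$ there is a sequence of networks for the Boltzmann--Poisson system such that $\cR\to0$ and $\|\fp\|_{L^3(0,T)}\to0$.
\end{theorem}

\begin{proof}
Put $\rho^h=\langle f^h\rangle$ and $\psi^h=(I-\Pi)f^h/(\e M)$. By \eqref{MM}, Lemma \ref{lem:smooth}(i) and the boundedness of $\rho^h-\rho$, both quantities tend to zero for the triple $(\rho^h,\psi^h,\phi)$. For fixed $h$ they are continuous in $\phi\in L^3(0,T;H^2(\D))$. So $\phi$ may be replaced by a smooth function, and then by a network. For this fixed network they are continuous in $(\rho^h,\psi^h)\in C^1\times H^1(\mu)$, where $d\mu=\nu^2M\,dt\,dx\,dv$ on $(0,T)\times\D\times\R$. For the penalty terms this is the trace inequality in $t$ and in $x$. Finally, $|\psi^h|+|\nabla\psi^h|\le C_\e h^{-1}\nu M^{-1/4}$, so $\psi^h\in H^1(\mu)$ and Hornik's theorems apply.
\end{proof}

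\subsection{Convergence of the APNN solution}

We begin with the linear model of \cite[Theorem 2]{LWZZ}.

\begin{theorem}\label{thm:lin}
Assume (A1). Let $E=\partial_x\phi$ be a prescribed field with $|E|\le A$, let $f$ solve \eqref{B}, and let $\frac12<\alpha\le\frac23$. For every $\e\in(0,1]$, every trial function and every $t\le T$,
\begin{multline}\label{linest}
\|f_\theta(t)-f(t)\|_1\le Ce^{-kt}\|f_\theta(0)-f_{\rm IC}\|_1
+C\Big(\int_0^te^{-2k(t-s)}\,\fr(s)^2ds\Big)^{1/2}\\
+C\int_0^t\frac{e^{-k(t-s)}}{(t-s)^\alpha}\,\fb(s)\,ds .
\end{multline}
Consequently $\|f_\theta-f\|_{L^p(0,T;L^1)}\le C\sqrt\cR$ for $2\le p<\infty$. The constants depend only on $A$, $\sigma$, $\alpha$ and $p$, and not on $\e$ or $T$.
\end{theorem}

\begin{proof}
By \eqref{MM}, the error solves \eqref{lin} with $S=r_1M+\e^{-1}r_2$. Lemma \ref{lem:decay} handles its initial value. Split the source and the inflow over the intervals $I_n=[t-n-1,t-n]\cap[0,t]$, $n\ge0$. We use Lemmas \ref{lem:energy} and \ref{lem:inflow} only on time intervals of length at most two, and Lemma \ref{lem:decay} afterwards.

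The source on $I_n$ contributes at most $Ce^{-2kn}\|\fr\|_{L^2(I_n)}$, and the Cauchy--Schwarz inequality in $n$ gives the second term of \eqref{linest}. The inflow on $I_0$ is covered by Lemma \ref{lem:inflow}. For $n\ge1$, the inflow on $I_n$ produces an $L^1$ norm of at most $C\int_{I_n}\fb$ at time $t-n+1$, and hence at most $Ce^{-2kn}\int_{I_n}\fb$ at time $t$. This proves \eqref{linest}. The $L^p$ bound follows from Young's convolution inequality, with $\alpha<\frac12+\frac1p$.
\end{proof}

If the inflow condition is imposed exactly, or is replaced by periodicity, the proof of Lemma \ref{lem:energy} has no inflow term. It then also gives $\sup_{t\le T}\|f_\theta(t)-f(t)\|_{L^2}^2\le C\cR$ for the linear model, with $C$ depending on $A$ and $T$.

We now come to the main result.

\begin{theorem}\label{thm:BP}
Assume (A1)--(A3), and let $T>0$ and $1\le p<\infty$. For each $\e\in(0,1]$, the Boltzmann--Poisson system \eqref{B}--\eqref{P} has a unique solution $(f,\phi)$ on $[0,T]$.
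\begin{itemize}
\item[(i)] For every $\Lambda$ there is a constant $C$, independent of $\e$, such that every trial function with $\|E_\theta\|_{L^3(0,T;L^\infty)}\le\Lambda$ satisfies
\begin{multline}\label{main}
\|f_\theta-f\|_{L^p(0,T;L^1)}+\sup_{t\le T}\|x(1-x)(f_\theta-f)(t)\|_1\\
+\|\phi_\theta-\phi\|_{L^2(0,T;W^{1,\infty})}\le C\sqrt\cR .
\end{multline}
\item[(ii)] There are $\cR_0,\Lambda_0>0$, independent of $\e$, such that $\cR\le\cR_0$ and $\|\fp\|_{L^3(0,T)}\le1$ imply $\|E_\theta\|_{L^3(0,T;L^\infty)}\le\Lambda_0$. For these trial functions, \eqref{main} holds with $C$ depending only on $\sigma$, the data, $T$ and $p$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $(f,\phi)$ be the solution constructed above.

\emph{Step 1: dependence on the field.} Let $\tilde E$ be a field satisfying \eqref{Lam}, and let $\tilde f$ solve \eqref{B} with this field and the exact data. By Lemma \ref{lem:smooth},
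\[
\cL_{\tilde E}(f^h-\tilde f)=\cL_Ef^h+\e^{-1}(\tilde E-E)G^h+\e^{-1}(\tilde E-E)H^h .
\]
We estimate the contributions to $f^h-\tilde f$ separately. Those of $\cL_Ef^h$ and of the initial and inflow data vanish as $h\to0$ with $\e$ fixed, by \eqref{L1}. To the term with $G^h$ we apply Lemma \ref{lem:energy}, with $S_2=(\tilde E-E)G^h$. To the last term we apply \eqref{L1}, and $\|H^h\|_1\le C\e$ cancels the factor $\e^{-1}$. Letting $h\to0$ and using continuity in time, we get
\begin{equation}\label{key}
\|\tilde f(t)-f(t)\|_1\le C\Big(\int_0^t\|\tilde E-E\|_\infty^2\,ds\Big)^{1/2},\qquad t\le T.
\end{equation}
If $\tilde E$ is the field of a second solution, then $\|\tilde E-E\|_\infty\le\beta^{-1}\|\tilde f-f\|_1$. Gr\"onwall's inequality gives uniqueness.

\emph{Step 2: proof of (i).} Take $\tilde E=E_\theta$. By \eqref{MM},
\[
\cL_{E_\theta}(f_\theta-\tilde f)=r_1M+\e^{-1}r_2 .
\]
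We may assume $p\ge2$. Choose $\alpha\in(\frac12,\frac23]$ with $\alpha<\frac12+\frac1p$, and put
\[
\mathcal I(t)=\int_0^t(t-s)^{-\alpha}\,\fb(s)\,ds,\qquad\mathcal E(t)=\int_0^t\|\phi_\theta-\phi\|_{W^{1,\infty}}^2\,ds .
\]
By Young's inequality, $\|\mathcal I\|_{L^p(0,T)}\le C\sqrt\cR$. Apply Lemma \ref{lem:energy} to the source and the initial value of $f_\theta-\tilde f$, and Lemma \ref{lem:inflow} to its inflow. Adding \eqref{key}, we obtain
\begin{align}
\|(f_\theta-f)(t)\|_1&\le C\big(\sqrt\cR+\mathcal I(t)+\sqrt{\mathcal E(t)}\big),\label{e1}\\
\|x(1-x)(f_\theta-f)(t)\|_1&\le C\big(\sqrt\cR+\sqrt{\mathcal E(t)}\big).\label{e2}
\end{align}
Since $\rho_\theta-\rho=\langle f_\theta-f\rangle$, the Poisson equation gives
\begin{equation}\label{e3}
\|(\phi_\theta-\phi)(t)\|_{W^{1,\infty}}\le C_\beta\big(\|(f_\theta-f)(t)\|_1+\fp(t)\big),
\end{equation}
where $C_\beta$ depends only on $\beta$. Therefore $\mathcal E'\le C(\mathcal E+\cR+\mathcal I^2+\fp^2)$, and Gr\"onwall's inequality gives $\mathcal E(T)\le C\cR$. Inserting this into \eqref{e1} and \eqref{e2} proves \eqref{main}.

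\emph{Step 3: proof of (ii).} Let $A$ be the bound on $|E|$ from Proposition \ref{prop:bound}. Put $\Lambda_0=AT^{1/3}+C_\beta+2$ and $\Lambda(t)=\|E_\theta\|_{L^3(0,t;L^\infty)}$. If $\Lambda(t)\le\Lambda_0$, Step 2 applies on $[0,t]$ with $p=3$ and a constant $C(\Lambda_0)$ independent of $t\le T$. Then \eqref{e3} gives
\[
\Lambda(t)\le AT^{1/3}+C_\beta\big(C(\Lambda_0)\sqrt{\cR_0}+1\big)\le\Lambda_0-1,
\]
provided that $\cR_0$ is small. As $\Lambda(t)$ is continuous and $\Lambda(0)=0$, we conclude that $\Lambda(T)\le\Lambda_0$.
\end{proof}

\section{Examples}\label{sec:ex}

The following examples show that \eqref{main} is sharp. The first two perturb the solution $f=M$, $\phi=0$, which solves both models when $c=1$ and $V=0$. They are written for trial functions. By the density argument of Theorem \ref{thm:loss}, their conclusions also hold for networks.

\subsection{Example I: the exponent, and the failure of \eqref{old}}

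Let $0\ne\zeta\in C_c^\infty((0,T)\times\D)$, and take
\[
\rho_\theta=1,\qquad\phi_\theta=0,\qquad g_\theta=h\,\zeta(t,x)\sin(nv)M .
\]
The initial and inflow conditions hold exactly, and so do periodic conditions. No velocity derivative enters the loss, so $\cR\le Ch^2$ uniformly in $n$. For $n=1$ the error is a fixed multiple of $\e h$. Hence $\sqrt\cR$ cannot be replaced by a higher power of $\cR$.

For $h=n^{-1/2}$ and $n\to\infty$ the loss tends to zero, while $\|\partial_v(f_\theta-f)\|_{L^2_{t,x,v}}\ge\e\sqrt n/C$, even on a bounded velocity interval. So the loss does not control the $H^1$ error for any $\e$. Moreover, translating $\zeta$ to later times changes neither the loss nor the size of the error. So a decaying factor cannot multiply the whole loss as it does in \eqref{old}. These remarks do not affect the convergence of the particular sequence in \cite[Theorem 1]{LWZZ}, which converges in $C^1$ by construction.

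\subsection{Example II: the endpoint $p=\infty$ fails}

Take $\sigma$ constant. Let $0\le b\in C_c^\infty(0,T)$ and
\[
u(t,x)=\int_0^tP(t-s,x)b(s)\,ds,\qquad P(t,x)=\frac{x\,e^{-x^2/(4Dt)}}{\sqrt{4\pi Dt^3}} .
\]
Then $u$ is smooth, $\partial_tu=D\partial_{xx}u$, $u(0,x)=0$ and $u(t,0)=b(t)$. Also $\|u(\cdot,x)\|_{L^2(0,T)}\le\|b\|_{L^2}$ for all $x$, because $\int_0^\infty P\,dt=1$. Take $\rho_\theta=1+u$, $g_\theta=-\partial_xu\,\eta M$ and $\phi_\theta=0$. Then $r_1=0$, and $r_2=O(\e)$ for fixed $b$. Thus $\limsup_{\e\to0}\cR\le C\|b\|_{L^2}^2$, whereas
\[
\|(f_\theta-f)(T)\|_1\ge\int_0^1u(T,x)\,dx\ge\frac1C\int_0^T\frac{b(s)}{\sqrt{T-s}}\,ds .
\]
Since $(T-s)^{-1/2}\notin L^2(0,T)$, the bound \eqref{main} with $p=\infty$ cannot be uniform in $\e$. It is uniform when the inflow condition is imposed exactly, by \eqref{e1}.

\subsection{Example III: $L^1$ cannot be replaced by $L^q$, $q>1$}

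Let $\e=1$, $f_{\rm IC}=M$ and $f_{\rm BC}=0$. Let $f$ and $\tilde f$ be the solutions with biases $V$ and $V+h$, where $h>0$ is small. By Theorems \ref{thm:loss} and \ref{thm:BP}, there are networks that converge to $\tilde f$ in $L^1$ and satisfy \eqref{Lam} uniformly in $h$. Their loss for the bias $V$ tends to $Th^2$. By Fatou's lemma, \eqref{main} with $L^q$ in place of $L^1$ would imply
\begin{equation}\label{false}
\int_0^T\|\tilde f(t)-f(t)\|_{L^q}\,dt\le Ch .
\end{equation}

We have $\|\tilde E-E-h\|_\infty\le\beta^{-1}\|\tilde f-f\|_1$. By \eqref{key} and Gr\"onwall's inequality, this is at most $Ch\sqrt t$. So $h/2\le\tilde E-E\le3h/2$ for $t\le t_0$, where $t_0$ is small and independent of $h$. Since $\ddot\X=E$ and $|\partial_xE|\le C$, the positions at time zero of the two characteristics through $(t,x,v)$ satisfy
\[
\tilde\X_t-\X_t\ge ht^2/8,\qquad t\le t_0,
\]
after decreasing $t_0$. The set $\{1<v<2,\ -ht^2/8<\X_t<0\}$ lies in $\D\times\R$, and by \eqref{flow} its measure is at least $ht^2/12$. On this set both characteristics are monotone. That of $E$ comes from the left boundary, so $f\le Ct$. That of $\tilde E$ comes from the initial data, so $\tilde f\ge1/C$. Hence $\|\tilde f(t)-f(t)\|_{L^q}\ge(ht^2)^{1/q}/C$ for small $t$, which contradicts \eqref{false} as $h\to0$.

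\section{Conclusions and future work}\label{sec:end}

For the Boltzmann--Poisson system with inflow boundaries and large data, the micro-macro loss bounds the error uniformly in the Knudsen number. Among the norms $L^p_tL^q_{x,v}$, the uniform bound by $\sqrt\cR$ holds exactly when $q=1$ and $p<\infty$.

The analysis concerns the one-dimensional model and the continuous loss. It does not estimate the quadrature error, or the size of a network that attains a given loss. In the nonlinear case the constant depends on $T$. These questions, as well as higher dimensions and reflecting walls, remain to be studied.

\section*{Appendix}

\subsection*{Proof of Lemma \ref{lem:decay}}

The hypothesis is invariant under time translation. So it suffices to show that a nonnegative solution loses a fixed fraction of its mass in a fixed time. Call a velocity \emph{fast} if $v^2\ge\e^{-2}+2A$, and \emph{slow} otherwise. By Lemma \ref{lem:gauss}, a fast particle keeps $|\V|\ge1/\e$ until it collides, so without collisions it leaves the slab within time $\e^2$. By Duhamel's formula, a fraction at least $e^{-\sigma_1}$ of any fast mass leaves within this time.

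Suppose first that $\e$ is small. By linearity it remains to treat slow initial data. Apply \eqref{hat} to $d=-e^{nx}$. For a large fixed $n$ and small $\e$ we get $\cA\hat d\le-2\nu^2$ and $|\hat d|\le C_2(1+\e|v|)$. Since $(u-1)_+\le u^3$ for $u\ge0$, we have $\cA(\e|v|-1)_+\le A\e|v|+C\e$. So there is $\e_0>0$ such that, for $\e\le\e_0$,
\[
\chi=\hat d+C_2\big(2+(\e|v|-1)_+\big)
\]
satisfies $\chi\ge0$ and $\cA\chi\le-1$. Moreover $\chi\le C$ at slow velocities. By \eqref{green},
\[
t\|z(t)\|_1\le\int_0^t\|z\|_1\,ds\le C\|z_0\|_1,
\]
which suffices.

If $\e>\e_0$, the gain term $\e^{-2}Kz$ creates fast mass at a rate of at least $C^{-1}\|z(t)\|_1$. A fraction $e^{-\sigma_1}$ of it leaves within unit time without a further collision. Therefore
\[
\|z(0)\|_1-\|z(2)\|_1\ge C^{-1}\int_0^1\|z\|_1\,ds\ge C^{-1}\|z(2)\|_1 ,
\]
and the lemma follows. \qed

\subsection*{Proof of Lemma \ref{lem:smooth}}

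We use the commutator argument of \cite{DL} with an inward shift, as in \cite{Mischler}. Let $\zeta_h$ be a standard mollifier on $\R^3$, supported in the open ball of radius $h<\frac14$. Write $p=(t,x,v)$, extend $f$ by zero, and put
\[
\Phi_h(p)=\big(t+h,\ h+(1-2h)x,\ v\big),\qquad f^h=(f*\zeta_h)\circ\Phi_h .
\]
For $p\in[0,T]\times\overline\D\times\R$, this involves only values of $f$ in $(0,T+1)\times\D\times\R$. The pointwise bounds follow from $f\le CM$.

(i) The vector field $\mathbf a=(1,v/\e,E/\e)$ is Lipschitz and divergence free, and $\mathbf a\cdot\nabla f=\e^{-2}Qf$. We have
\begin{multline*}
\mathbf a\cdot\nabla f^h(p)-\big((\mathbf a\cdot\nabla f)*\zeta_h\big)(\Phi_h(p))\\
=\int f(p')\,\big(\Phi_h'\,\mathbf a(p)-\mathbf a(p')\big)\cdot\nabla\zeta_h(\Phi_h(p)-p')\,dp' .
\end{multline*}
The kernel has integral zero, is bounded by $C_\e\nu h^{-3}$, and is supported in $|p-p'|\le Ch$. So the right side tends to zero at Lebesgue points of $f$, and it is dominated by $C_\e\nu M^{3/4}$. By dominated convergence, $z=f^h-f$, $\mathbf a\cdot\nabla z$ and $\cL_Ef^h$ tend to zero in $L^2(M^{-1}dp)$.

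Apply Green's formula for $z^2$ with the test functions $(2x-1)v\,\varphi(t,v)$ and $(T-t)\varphi(x,v)$, where $\varphi\ge0$ is smooth with compact support in $(0,T)\times\R$ and in $\D\times\R$, respectively. The interior terms tend to zero. The only boundary terms are the integral of $\e^{-1}v^2\varphi z^2$ over the two walls in the first case, and the integral of $T\varphi z^2$ at $t=0$ in the second. So the traces of $z$ tend to zero locally in measure. They are bounded by $CM^{3/4}$, which proves (i).

(ii) Averaging Proposition \ref{prop:BV} gives $|\partial_vf^h|\le C_3M^{3/5}+m^h$ with $m^h\ge0$ and $\|m^h(t)\|_1\le C\e$. Let $G_0$ be $\partial_vf^h$ truncated at $\pm C_3M^{3/5}$. Then $\|G_0\|_M\le C$ and $|\partial_vf^h-G_0|\le m^h$. Since $\Pi\partial_vf^h=0$, we may take $G^h=(I-\Pi)G_0$ and $H^h=(I-\Pi)(\partial_vf^h-G_0)$. \qed

\end{document}
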